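# On the Bayesian network models that admit integration-free pair-copula constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair-copula Bayesian network (PCBN) is integration-free if its density can be evaluated by a recursion of h-functions. On a fixed directed acyclic graph (DAG), suitable parental orders are known to exist exactly when the DAG is restricted, meaning that it has no active cycles and no interfering v-structures. We drop the requirement that the conditioning sets come from parental orders of the given DAG. Among constructions that reproduce the Gaussian networks on the DAG, we consider two classes. The first allows arbitrary pairs and conditioning sets, provided that the copulas, simplified or not, can be chosen freely. The second has one copula per arc, conditioned on any neighbours of that arc. We prove that every integration-free construction in either class is a PCBN on a Markov equivalent restricted DAG. One exists if and only if the DAG has no active cycle and no *interfering cycle*. This condition is strictly weaker than being restricted, and it can be decided in time $O(|V|^4)$. Under the simplifying assumption, conditioning on non-neighbours reaches further DAGs. We give an example and two obstructions for that case, but no classification.

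## 1 Introduction

A **Bayesian network** (BN) describes the conditional independencies of a random vector by a DAG $\mathcal G=(V,E)$. In a **pair-copula Bayesian network** (PCBN), proposed in [10] and developed in [3, 4], each arc $w\to v$ carries a bivariate copula, conditioned on the parents of $v$ that precede $w$ in a chosen order. The arguments of these copulas are conditional distribution functions, which may have to be found by numerical integration.

Horsman [9, Theorems 3.15 and 4.5] determined when this can be avoided; see also Derumigny, Horsman and Kurowicka [6, Theorem 4.1]. Suitable orders exist if and only if $\mathcal G$ has neither active cycles nor interfering v-structures. This is a theorem about one DAG and one way of choosing conditioning sets. A small example shows that it does not settle the question for the statistical model.

Take five nodes and the arcs
$$1\to2,\quad 1\to3,\quad 2\to3,\quad 1\to4,\quad 3\to4,\quad 2\to5,\quad 3\to5 .$$
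Node 4 needs the copula $c_{13}$ and node 5 needs $c_{23}$, but a parental order at node 3 supplies only one of them. Hence every PCBN on this DAG requires integration. Nevertheless, every copula density in the model can be written, with arguments suppressed, as
$$c=c_{13}\,c_{23}\,c_{12|3}\;c_{34}\,c_{14|3}\;c_{35}\,c_{25|3}.$$
There is still one unconstrained copula per arc, and no integral is needed. This suggests three goals.

**Goal 1.** Describe the integration-free constructions of a BN when the conditioning sets need not come from its parental orders.

**Goal 2.** Find the graphical structures that prevent such a construction.

**Goal 3.** Give a polynomial algorithm that detects these structures and, in their absence, finds suitable directions for the arcs.

Theorem 3.9 achieves the first two goals for constructions that reproduce the Gaussian networks on $\mathcal G$ and are either *free* or *local* (Definition 3.1). Both classes contain every integration-free PCBN on $\mathcal G$ or on an equivalent DAG. Theorem 4.2 achieves the third goal. As in [6, 9], "integration-free" always refers to recursions of h-functions. We use the existence part of Horsman's theorem as a cited result, and prove all impossibility statements directly.

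The closest work besides [6, 9] concerns decomposable models. Zhu and Kurowicka [17] and Tran, Tran and Tsujie [15] relate vines to strongly chordal graphs, which Farber [7] characterized by forbidden suns. Our criterion reduces to strong chordality in that case. Müller and Czado [13] give sufficient conditions for representing a Gaussian DAG by a truncated vine. Two of our tools are borrowed: the sets that support the characteristic imset of Hemmecke, Lindner and Studený [8], and the doubly lexical orderings used for totally balanced matrices [2, 12].

Section 2 fixes notation and recalls known results. Section 3 introduces the two classes, the obstructions and the main theorem. The algorithm is presented in Section 4. Section 5 proves that local integration-free constructions are PCBNs on equivalent DAGs, and Section 6 examines what happens without locality.

## 2 Preliminaries

### 2.1 Graph theory

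An *edge* of $\mathcal G$ is an unordered pair of adjacent nodes, written $ab$. The neighbours and parents of $v$ are denoted by $ad(v)$ and $pa(v)$. We abbreviate $K\cup\{v\}$ and $K\setminus\{v\}$ to $K+v$ and $K-v$, and put $fa(v):=pa(v)+v$. A *well-ordering* is a total order of $V$ in which parents precede their children. A v-structure $p\to y\leftarrow q$ is *uncoupled* if $p$ and $q$ are not adjacent.

We write $A\perp B\mid C$ for d-separation, which holds by convention if $B=\emptyset$. Adjacent nodes are never d-separated. A trail without converging connections is blocked only by sets that contain one of its interior nodes. We also use the contraction property [14]: $A\perp B\mid C$ and $A\perp D\mid B\cup C$ imply $A\perp B\cup D\mid C$.

**Definition 2.1** (Sink). A node $y\in S$ is the ***sink*** of a set $S\subseteq V$ with $|S|\ge2$ if $S\subseteq fa(y)$.

By acyclicity, a set has at most one sink. The sets that have one form the support of the characteristic imset [8, Theorem 3.2].

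**Definition 2.2** (Restricted DAG [6, 9]). An ***active cycle*** is a chordless cycle of the skeleton with at least four nodes and exactly one converging connection. The ***B-sets*** of a node $y$ are the sets $pa(y)\cap pa(t)$, where $t$ is a child of $y$. There are ***interfering v-structures*** at $y$ if its B-sets do not form a chain under inclusion. A DAG with neither structure is ***restricted***.

### 2.2 Equivalent Bayesian networks

Two DAGs are *equivalent* if they have the same d-separations. This holds if and only if they have the same skeleton and the same uncoupled v-structures [16]. In particular, equivalent DAGs have the same active cycles. An arc $b\to t$ is *covered* if $pa(t)=fa(b)$. Reversing a covered arc gives an equivalent DAG [5].

An arc is *compelled* if it has the same direction in all equivalent DAGs. The connected components left after deleting the compelled arcs are the *chain components*. They can be found in time $O(|V|^3)$ [5].

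**Theorem 2.3** ([1]). Each chain component $\tau$ contains no compelled arc and induces a chordal subgraph of the skeleton. All its nodes receive compelled arcs from the same set of nodes $\Pi(\tau)$. The DAGs equivalent to $\mathcal G$ are obtained by keeping the compelled arcs and directing each chain component acyclically and without uncoupled v-structures.

We need one standard fact about chordal graphs, obtained by taking a leaf of a junction tree [11]:

$(\ast)$ A chordal graph that is not complete has distinct maximal cliques $Q,Q'$ such that no node of $Q\setminus Q'$ has a neighbour outside $Q$.

### 2.3 Pair-copula constructions and h-functions

All margins are uniform and all densities are positive. We write $u_{v|K}$ for the conditional distribution function of $U_v$ given $\mathbf U_K=\mathbf u_K$, evaluated at $u_v$.

A *label* $(a,b\mid K)$ consists of an unordered pair of distinct nodes and a set $K\subseteq V\setminus\{a,b\}$. A *construction* is a finite list $\mathcal L$ of labels. It proposes the formula
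$$c(\mathbf u_V)=\prod_{(a,b\mid K)\in\mathcal L}c_{ab|K}\big(u_{a|K},u_{b|K}\,\big|\,\mathbf u_K\big).\tag{2.1}$$
A conditional copula is *simplified* if it does not depend on its last argument $\mathbf u_K$.

**Definition 2.4** (Integration-free). A conditional margin is ***computable*** if it can be obtained by finitely many applications of the following rules.

- **R1.** $u_{v|\emptyset}=u_v$ is computable.
- **R2.** If $u_{v|K}$ is computable and $v\perp J\mid K$, then $u_{v|K\cup J}=u_{v|K}$ is computable.
- **R3.** If $(a,b\mid K)\in\mathcal L$ and both $u_{a|K}$ and $u_{b|K}$ are computable, then so are $u_{a|K+b}$ and $u_{b|K+a}$. They are given by the h-functions, the two partial derivatives of $C_{ab|K}$.

The construction is ***integration-free*** if all margins $u_{a|K}$ and $u_{b|K}$ in (2.1) are computable.

### 2.4 Restricted PCBNs

Given a total order on each set $pa(v)$, let $pa(v\downarrow w)$ be the set of parents of $v$ that precede $w$. The PCBN is the construction with labels $(w,v\mid pa(v\downarrow w))$, one for each arc $w\to v$. For these labels, (2.1) holds for every copula density that is Markov with respect to $\mathcal G$. Conversely, every choice of conditional copulas defines such a density [4, 10].

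**Theorem 2.5** ([9, Theorem 4.5 and Section 4.2.1]; see also [6, Theorem 4.1]). Every restricted DAG has parental orders for which the PCBN is integration-free. They are produced by Algorithm 2 of [9].

## 3 Pair-copula constructions for a Bayesian network

A complete vine is integration-free and decomposes every density, but it does not enforce the independencies of $\mathcal G$. We must therefore say how a construction is tied to the graph.

Suppose that $\mathcal L$ is integration-free. Fix a sequence of applications of R1–R3 that produces all the required margins, each of them once. Then (2.1) can be evaluated for any choice of conditional copulas.

**Definition 3.1** (Exact, free and local). Let $\mathcal G$ be a DAG.

- A construction is ***exact*** if (2.1) holds for every nonsingular Gaussian copula that is Markov with respect to $\mathcal G$, with its own conditional copulas and margins inserted.
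- An integration-free construction is ***free*** if, for every choice of conditional copulas, simplified or not, (2.1) evaluates to a density that is Markov with respect to $\mathcal G$.
- An ***assignment*** is a construction with exactly one label $(a,b\mid K_{ab})$ for each edge $ab$, and no other labels. It is ***local*** if $K_{ab}\subseteq ad(a)\cup ad(b)$ for every edge.

These notions, like Definition 2.4, depend only on the equivalence class of $\mathcal G$. Exactness and locality involve no non-simplified copulas, so they also apply under the simplifying assumption used in [9].

**Lemma 3.2.** An exact, free, integration-free construction is a local assignment.

*Proof.* Fix a label $(a,b\mid K)$. Let $S=\{a,b\}$, or $S=\{a,b,k\}$ with $k\in K$. Give this label the Farlie–Gumbel–Morgenstern density
$$c_{ab|K}(\alpha,\beta\mid\mathbf u_K)=1+\tfrac12(1-2\alpha)(1-2\beta)\prod_{i\in S\cap K}(1-2u_i),$$
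and give all other labels the independence copula. The two arguments of our label are produced before R3 can be applied to it, so they evaluate to $u_a$ and $u_b$. Hence (2.1) equals $c_S:=1+\frac12\prod_{i\in S}(1-2u_i)$, and by freeness this density is Markov.

Let $y$ be the last node of $S$ in a well-ordering. The conditional density of $U_y$ given all its predecessors is $c_S$, which depends on every variable in $S$. Thus $y$ is the sink of $S$. It follows that $ab$ is an edge and that each $k\in K$ is adjacent to $a$ or $b$.

Finally, for an edge $ab$, take a Gaussian copula $c$ in which only $a$ and $b$ are correlated. Each label on this pair contributes the factor $c$ to (2.1), and every other label contributes 1. By exactness, the pair occurs exactly once. □

### 3.1 Computable conditional margins

For an assignment and an edge $e$, put $H_e:=e\cup K_e$. We say that $e$ ***spans*** a set $S$ if $e\subseteq S\subseteq H_e$. The next two lemmas do not assume locality.

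**Lemma 3.3.** Consider an integration-free assignment, and let $u_{v|K}$ be computable.

(i) Every $k\in K\setminus ad(v)$ is d-separated from $v$ by a subset of $K-k$.

(ii) The nodes of $K\cap ad(v)$ can be listed as $b_1,\dots,b_r$ so that, for every $i$,
$$H_{vb_i}\subseteq K+v\qquad\text{and}\qquad K_{vb_i}\cap ad(v)=\{b_1,\dots,b_{i-1}\}.$$

*Proof.* We first claim that either $v\perp K\mid\emptyset$, or there is a node $b\in K\cap ad(v)$ with
$$H_{vb}\subseteq K+v\qquad\text{and}\qquad v\perp K\setminus H_{vb}\mid H_{vb}-v.$$
Margins produced by R1 satisfy the first alternative, and those produced by R3 satisfy the second. By contraction, R2 preserves each alternative. This proves the claim.

We now use induction on $|K|$. If $v\perp K\mid\emptyset$, both statements hold with $r=0$. Otherwise, take $b$ as in the claim. The nodes of $K\setminus H_{vb}$ are not adjacent to $v$ and satisfy (i). The margin $u_{v|K_{vb}}$ is computable because it appears in (2.1), and $K_{vb}\subsetneq K$. The induction hypothesis gives (i) for the nodes of $K_{vb}$, together with a list of $K_{vb}\cap ad(v)$. Appending $b$ to this list gives (ii). □

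**Lemma 3.4.** In an exact assignment, every set of three nodes that has a sink is spanned by an edge.

*Proof.* Let $S=\{p,q,y\}$ have sink $y$. Take the Gaussian copula with $\rho_{py}=\rho_{qy}=\frac12$ and all other correlations zero. It is Markov with respect to $\mathcal G$. Its correlation matrix has determinant $\frac12$, so its density at $(\frac12,\dots,\frac12)$ is $\sqrt2$.

Suppose that no edge spans $S$. Then $K_e\cap S=\emptyset$ for every edge $e\subseteq S$. Each variable outside $S$ is independent of all the others. Hence the factors of $py$ and $qy$ in (2.1) are unconditional Gaussian copula densities with correlation $\frac12$, and all other factors equal 1. At $(\frac12,\dots,\frac12)$ the product is $\frac43\ne\sqrt2$, which contradicts exactness. □

### 3.2 Active cycles

No choice of conditioning sets can repair an active cycle.

**Theorem 3.5.** A DAG with an active cycle has no exact integration-free assignment.

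*Proof.* Suppose that it has one, and write the cycle as $v\leftarrow w\rightleftharpoons x_1\rightleftharpoons\cdots\rightleftharpoons x_n\rightleftharpoons z\to v$. By Lemma 3.4, either $wv$ or $zv$ spans $\{w,z,v\}$. By symmetry we may assume that $z\in K:=K_{wv}$.

By Lemma 3.3(i) applied to $u_{w|K}$, a subset of $K$ d-separates $w$ from $z$. So $K$ contains some $x_i$, and we take the smallest such $i$. The trail $v\leftarrow w\rightleftharpoons x_1\rightleftharpoons\cdots\rightleftharpoons x_i$ has no converging connection and no interior node in $K$. Since $x_i$ is not adjacent to $v$, this contradicts Lemma 3.3(i) applied to $u_{v|K}$. □

### 3.3 Interfering cycles

Interfering v-structures can often be removed by reversing arcs.

**Example 3.6.** Let $m\ge3$, and let $x_1,\dots,x_m$ be pairwise adjacent, with arcs directed according to some total order. For each $i<m$, add nodes $r_i$ and $t_i$, and arcs to $t_i$ from $x_i$, $x_{i+1}$ and $r_i$. The arcs into $t_i$ are compelled, and the $m!$ orders give one equivalence class without active cycles.

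There are interfering v-structures at $x_j$ exactly when both $x_{j-1}$ and $x_{j+1}$ precede it. So the DAG is restricted exactly when every initial segment of the order is an interval of indices. This holds for only $2^{m-1}$ of the $m!$ DAGs, although all of them describe the same model.

Now put $x_1$ and $x_m$ first and delete the arc between them. The arcs from these two nodes to $x_2,\dots,x_{m-1}$ become compelled. Whichever node $x_j$ comes last is preceded by both $x_{j-1}$ and $x_{j+1}$. Reversing arcs can now move the interference, but cannot remove it.

The last structure is an instance of the following definition.

**Definition 3.7** (Interfering cycle). Let $\tau$ be a chain component and $\Pi=\Pi(\tau)$. An ***interfering cycle*** is a cyclic sequence $x_1,\dots,x_m$ of $m\ge3$ distinct nodes of $\tau\cup\Pi$ with the following properties.

(i) The nodes of the sequence that lie in $\tau$ are pairwise adjacent.

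(ii) At most two nodes of the sequence lie in $\Pi$. If there are two, they are consecutive, and they need not be adjacent.

(iii) Every consecutive pair not contained in $\Pi$ has an ***ear***: a node outside $\Pi\cup\{x_1,\dots,x_m\}$ that is adjacent to both nodes of the pair and to no other $x_j$.

For instance, suppose that two B-sets $B,B'$ of $y$ contain $p\in B\setminus B'$ and $q\in B'\setminus B$. If both $p\to y$ and $q\to y$ are compelled, then $p,y,q$ is an interfering cycle.

**Theorem 3.8.** If $\mathcal G$ has an interfering cycle, then every equivalent DAG has interfering v-structures.

*Proof.* Work in any equivalent DAG. Among the nodes of the sequence that lie in $\tau$, let $y$ be the last in a well-ordering. Its two neighbours $p,q$ in the sequence are parents of $y$. Let $t$ and $t'$ be ears of $\{p,y\}$ and $\{q,y\}$, respectively.

If $t\to y$, then $t\to y\leftarrow q$ is uncoupled, so $t\to y$ is compelled and $t\in\Pi$. This is excluded. Therefore $y\to t$, and acyclicity gives $p\to t$. Likewise, $y\to t'$ and $q\to t'$. The B-set $pa(y)\cap pa(t)$ contains $p$ but not $q$, whereas $pa(y)\cap pa(t')$ contains $q$ but not $p$. □

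We can now state the main result.

**Theorem 3.9.** For a DAG $\mathcal G$, the following are equivalent.

(a) $\mathcal G$ has an exact, free, integration-free construction.

(b) $\mathcal G$ has an exact, local, integration-free assignment.

(c) $\mathcal G$ is equivalent to a restricted DAG.

(d) $\mathcal G$ has no active cycle and no interfering cycle.

Moreover, the constructions in (a) and in (b) are precisely the integration-free PCBNs on the restricted DAGs equivalent to $\mathcal G$.

*Proof.* A construction as in (a) is as in (b) by Lemma 3.2. An assignment as in (b) is a PCBN on an equivalent restricted DAG by Theorem 5.4 below. An integration-free PCBN on an equivalent DAG is exact and free by Section 2.4. This proves the last statement. Together with Theorem 2.5, it also proves the equivalence of (a), (b) and (c).

Theorem 3.8 and the invariance of active cycles under equivalence give (c) ⇒ (d). Theorem 4.2 below gives (d) ⇒ (c). □

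**Remark 3.10.** Without the simplifying assumption, PCBNs on equivalent DAGs describe the same densities. With it, they generally describe different families. These families have the same number of copulas, obey the independencies of $\mathcal G$, and contain all Gaussian copulas that do so.

**Remark 3.11.** If $\mathcal G$ has no uncoupled v-structures, then its skeleton is chordal and no arc is compelled. Ears of different pairs cannot be adjacent, since they would lie on a chordless cycle of length four. Interfering cycles with their ears are then exactly the induced suns. By [7], condition (d) says that the skeleton is strongly chordal, in agreement with [15, 17].

## 4 Determining the directions of the arcs

### 4.1 Algorithm

Each chain component $\tau$ is directed separately, starting from its last node. Let $W\subseteq\tau$ be the set of nodes that have not yet been treated. If $y\in W$ is placed last among them, its parents will be
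$$P_W(y):=\Pi(\tau)\cup\big(ad(y)\cap W\big).$$

**Definition 4.1** (Candidate). A node $y\in W$ is a ***candidate*** for $W$ if

- **C1.** the nodes of $ad(y)\cap W$ are pairwise adjacent, and
- **C2.** the sets $ad(t)\cap P_W(y)$, for $t\in ad(y)\setminus P_W(y)$, form a chain under inclusion.

**Algorithm 1.** Finding an equivalent restricted DAG.

```
Input: a DAG G
if G has an active cycle then return "failure"
for each chain component τ of G do
    W ← τ
    while W is not empty do
        if W has no candidate then return "failure"
        choose any candidate y for W
        pa'(y) ← P_W(y)
        W ← W − y
    end while
end for
return the graph G' with parent sets pa'
```

**Theorem 4.2.** If $\mathcal G$ has no active cycle and no interfering cycle, then every run of Algorithm 1 returns a restricted DAG equivalent to $\mathcal G$, and every such DAG is returned by some run. Otherwise, every run fails. A run takes time $O(|V|^4)$.

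Parental orders for the output are then supplied by Theorem 2.5.

### 4.2 Proof of Theorem 4.2

In view of Theorem 3.8, it suffices to establish three properties.

- **P1.** The graphs that can be returned are exactly the restricted DAGs equivalent to $\mathcal G$.
- **P2.** If there is no interfering cycle, then every nonempty subset of a chain component has a candidate.
- **P3.** The running time is $O(|V|^4)$.

#### 4.2.1 The possible outputs (P1)

A completed run keeps the compelled arcs and directs every other edge towards the endpoint that is removed first. Within a chain component this creates no directed cycle and, by C1, no uncoupled v-structure. By Theorem 2.3, $\mathcal G'$ is a DAG equivalent to $\mathcal G$. In particular, it has no active cycle.

If $y$ is removed from $W$, its children in $\mathcal G'$ are the nodes $t\in ad(y)\setminus P_W(y)$. By acyclicity, a parent of $y$ that is adjacent to $t$ is a parent of $t$. The sets in C2 are therefore the B-sets of $y$, so $\mathcal G'$ is restricted.

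Conversely, let $\mathcal G'$ be an equivalent restricted DAG. Then $\mathcal G$ has no active cycle. Remove the nodes of each chain component in the reverse of a well-ordering of $\mathcal G'$. At each step $P_W(y)$ is the parent set of $y$ in $\mathcal G'$. Condition C1 holds by Theorem 2.3, and C2 holds because the B-sets form a chain. This run returns $\mathcal G'$.

#### 4.2.2 A candidate exists (P2)

We need a lemma on set systems. For $Z=\emptyset$ it is a classical property of totally balanced matrices. We adapt the proof by doubly lexical orderings [2, 12], keeping the columns of $Z$ fixed.

**Lemma 4.3.** Let $Y\ne\emptyset$ and $Z$ be disjoint finite sets, and let $\mathcal F$ be a family of subsets of $Y\cup Z$. Suppose that every $y\in Y$ lies in two members of $\mathcal F$ that are incomparable under inclusion. Then there is a cyclic sequence of at least three distinct elements of $Y\cup Z$ such that:

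- at most two of its elements lie in $Z$, and if there are two, they are consecutive;
- every consecutive pair not contained in $Z$ is the intersection of the sequence with a member of $\mathcal F$.

*Proof.* Form the incidence matrix $(a_{ij})$, with rows indexed by $\mathcal F$ and with the columns of $Z$ placed first. Order the rows and the columns of $Y$ so as to maximize $\sum_{i,j}a_{ij}2^{-i-j}$. No exchange of two rows, or of two columns of $Y$, increases this sum. Consequently:

- at the first column where two rows differ, the earlier row has a 1;
- at the first row where two columns of $Y$ differ, the earlier column has a 1.

Let $x_0\in Y$ be the last column. Choose incomparable rows $F_0,F_1$ containing $x_0$, with $F_1$ the earlier one, and choose $x_1\in F_0\setminus F_1$.

Suppose that we have columns $x_0,\dots,x_i$ and rows $F_0,\dots,F_i$, each strictly earlier than the one before it, with $x_0,\dots,x_{i-1}\in Y$ and with the following properties.

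1. The intersections of these rows with $\{x_0,\dots,x_i\}$ are $\{x_0,x_1\}$ for $F_0$, $\{x_{j-1},x_{j+1}\}$ for $F_j$ with $0<j<i$, and $\{x_{i-1}\}$ for $F_i$.
2. The rows $F_0,\dots,F_{i-1}$ agree in all columns earlier than $x_i$.
3. The columns $x_0,\dots,x_{i-1}$ agree in all rows earlier than $F_i$.

These properties hold for $i=1$.

Since $x_i\in F_{i-1}\setminus F_i$ and $F_i$ is the earlier row, the first column $x_{i+1}$ where these rows differ is earlier than $x_i$ and lies in $F_i\setminus F_{i-1}$. By property 2, it lies in none of $F_0,\dots,F_{i-1}$, and the rows $F_0,\dots,F_i$ agree in all columns earlier than $x_{i+1}$. These rows now intersect $\{x_0,\dots,x_{i+1}\}$ in exactly the consecutive pairs of the path
$$\dots,x_4,x_2,x_0,x_1,x_3,\dots,$$
whose ends are $x_i$ and $x_{i+1}$. If $x_i\in Z$, then also $x_{i+1}\in Z$, and closing the path gives the required sequence.

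Suppose instead that $x_i\in Y$. The row $F_i$ contains $x_{i-1}$ but not the earlier column $x_i$. So the first row $F_{i+1}$ where these columns differ is earlier than $F_i$, and contains $x_i$ but not $x_{i-1}$. By property 3, it contains none of $x_0,\dots,x_{i-1}$, and the columns $x_0,\dots,x_i$ agree in all rows earlier than $F_{i+1}$.

If $x_{i+1}\in F_{i+1}$, this row closes the path to the required sequence, in which only $x_{i+1}$ can lie in $Z$. Otherwise, properties 1–3 hold for $i+1$. Since the matrix is finite, the process must stop. □

Let $W$ be a nonempty subset of a chain component $\tau$, and put $\Pi=\Pi(\tau)$. The skeleton on $W$ is chordal. If it is complete, put $Q=Y=W$. Otherwise, take $Q,Q'$ from $(\ast)$, put $Y=Q\setminus Q'$, and choose $w\in Q'\setminus Q$. In both cases put $Z=\Pi\cup(Q\setminus Y)$ and
$$\mathcal F=\{ad(t)\cap(Y\cup Z):\ t\in V\setminus(W\cup\Pi)\}.$$
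Every $y\in Y$ satisfies C1 and has $P_W(y)=(Y\cup Z)-y$. It satisfies C2 exactly when the members of $\mathcal F$ containing $y$ form a chain.

If $W$ has no candidate, Lemma 4.3 therefore gives a cyclic sequence in $Q\cup\Pi$. It satisfies (i) and (ii) of Definition 3.7, and every consecutive pair not contained in $Z$ has an ear. If a consecutive pair lies in $Z$ but not in $\Pi$, then $Y\ne Q$, so $w$ is defined. This node is adjacent to all of $Z$ and to no node of $Y$, so it is an ear of that pair. The sequence is thus an interfering cycle, which proves P2.

#### 4.2.3 Running time (P3)

Both C1 and C2 can be checked in time $O(|V|^2)$, the latter by sorting the sets by size. At most $|V|^2$ such checks are made. It remains to detect active cycles.

There is an active cycle converging at $v$ if and only if two non-adjacent parents $w,z$ of $v$ are joined by a trail with no converging connection and no interior node in $pa(v)$. Necessity is clear. For sufficiency, take a shortest such trail. It has no chord, since a chord would give a directed cycle or a shorter such trail. Its interior nodes are ancestors of $v$ but not parents, so they are not adjacent to $v$.

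For $w\in pa(v)$, let $A(w)$ consist of $w$ and all nodes that reach $w$ by a directed path with no interior node in $pa(v)$. The trail exists exactly when $A(w)\cap A(z)$ contains a node outside $pa(v)\setminus\{w,z\}$. For fixed $v$, all these sets and intersections can be computed in time $O(|V|^3)$. This proves P3 and completes the proof of Theorem 4.2. □

## 5 On the properties of local assignments

Throughout this section we fix an exact, local, integration-free assignment. These hypotheses are invariant under equivalence, so each lemma may be applied in any DAG equivalent to $\mathcal G$.

### 5.1 About the conditioning sets

**Lemma 5.1.** Let $a\to b$ be an arc.

(i) Every node of $K_{ab}$ is adjacent to $b$.

(ii) Every child of $b$ in $K_{ab}$ is adjacent to all other nodes of $H_{ab}$.

(iii) $H_{ab}$ has a sink. It is $b$ if and only if $K_{ab}$ contains no child of $b$.

*Proof.* (i) Suppose that $k\in K_{ab}$ is not adjacent to $b$. By locality, it is adjacent to $a$. No subset of $K_{ab}$ blocks the trail $b\leftarrow a\rightleftharpoons k$, which contradicts Lemma 3.3(i) for $u_{b|K_{ab}}$.

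(ii) Let $t\in K_{ab}$ be a child of $b$. No subset of $K_{ab}$ blocks $a\to b\to t$. By Lemma 3.3(i) for $u_{a|K_{ab}}$, the node $t$ is adjacent to $a$. This conclusion holds for every arc.

Now let $k\in K_{ab}-t$. Both $k$ and $t$ are neighbours of $b$, so Lemma 3.3(ii) gives $k\in K_{bt}$ or $t\in K_{bk}$. In the first case, (i) for the arc $b\to t$ shows that $k$ and $t$ are adjacent. In the second case, use (i) if $b\to k$, and the preceding paragraph if $k\to b$.

(iii) If $K_{ab}$ contains no child of $b$, then $b$ is the sink by (i). Otherwise, the last such child in a well-ordering is the last node of $H_{ab}$, and it is the sink by (ii). □

The next lemma extends a property of principal cliques in the decomposable case [15, Lemmas 2.22–2.24].

**Lemma 5.2.** If $e$ and $f$ are distinct edges and $f\subseteq H_e$, then $H_f\subsetneq H_e$.

*Proof.* We use induction on $|H_e|$. Let $e$ be directed as $a\to b$. If $f=vk$ with $v\in e$ and $k\in K_e$, then Lemma 3.3(ii) for $u_{v|K_e}$ gives $H_f\subseteq K_e+v\subsetneq H_e$.

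Otherwise, $f\subseteq K_e$. All nodes of $K_e$ are adjacent to $b$, so the last node $b_r$ in the list of Lemma 3.3(ii) for $u_{b|K_e}$ satisfies $H_{bb_r}=K_e+b$. The induction hypothesis for the edge $bb_r$ completes the proof. □

**Lemma 5.3.** Every set $S$ with a sink is spanned by exactly one edge.

*Proof.* Two distinct spanning edges would give $H_e\subsetneq H_f\subsetneq H_e$, so there is at most one.

Let $y$ be the sink of $S$. Among the edges $e\subseteq S$ with $y\in H_e$, choose one for which $H_e$ is largest. Such edges exist, because $y$ has a parent in $S$. Suppose that some $k\in S$ lies outside $H_e$. We will find an edge $f\subseteq S$ with $e+k\subseteq H_f$. Lemma 5.2 then gives $H_e\subsetneq H_f$, contradicting the choice of $e$.

If $y\in e$, then $e+k$ has sink $y$, and Lemma 3.4 supplies $f$.

Suppose that $y\notin e=ab$. By Lemma 3.4, the sets $\{a,y,k\}$ and $\{b,y,k\}$ are spanned by edges $f_a$ and $f_b$. By Lemma 5.2, both $H_{ay}$ and $H_{by}$ lie in $H_e$, so neither contains $k$. Hence $f_a\in\{yk,ak\}$ and $f_b\in\{yk,bk\}$.

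- If $f_a=yk$, then $a\in H_{yk}\subseteq H_{f_b}$, and we take $f=f_b$.
- If $f_b=yk$, we take $f=f_a$ by symmetry.
- Otherwise, $a$, $b$ and $k$ are pairwise adjacent. Then $e+k$ has a sink, and Lemma 3.4 supplies $f$. □

### 5.2 Recovering the parental orders

**Theorem 5.4.** Every exact, local, integration-free assignment for $\mathcal G$ is a PCBN on a restricted DAG equivalent to $\mathcal G$.

*Proof.* In a given equivalent DAG, call an edge $e$ *aligned* if the sink of $H_e$ lies in $e$. For an arc $p\to q$, this means that $H_{pq}\subseteq fa(q)$. We will use the following observation twice:
$$\text{if an aligned edge } f \text{ spans } fa(x), \text{ then } f \text{ points to } x \text{ and } H_f=fa(x).\tag{5.1}$$
Indeed, if $f$ points to $q$, then $q\in fa(x)\subseteq H_f\subseteq fa(q)$, and acyclicity forces $q=x$. In this situation R3 also shows that $u_{x|pa(x)}$ is computable.

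*Step 1: a largest non-aligned edge.* Suppose that some edge is not aligned. Choose such an edge $e$, directed as $a\to b$, with $|H_e|$ as large as possible. Let $t_1,\dots,t_r$, with $r\ge1$, be the children of $b$ in $H_e$, listed according to a well-ordering. Put $D=\{b,t_1,\dots,t_r\}$ and $P=pa(b)\cap H_e$. By Lemma 5.1,
$$H_e=P\cup D,\qquad pa(t_i)\cap H_e=P\cup\{b,t_1,\dots,t_{i-1}\}.$$
We claim that
$$fa(x)\subseteq H_e\qquad\text{for all }x\in D.\tag{5.2}$$

Let $f$ be the edge that spans $fa(x)$. If $f=e$, the claim holds. Otherwise, $e\subseteq fa(x)\subseteq H_f$ gives $H_e\subsetneq H_f$, so $f$ is aligned by the choice of $e$. By (5.1), we have $H_e\subseteq fa(x)$. Hence $x$ is the sink $t_r$ of $H_e$, and $u_{x|pa(x)}$ is computable. Both $a$ and $b$ are parents of $x$, so Lemma 3.3(ii) gives $a\in K_{bx}$ or $b\in K_{ax}$. Thus $\{a,b,x\}$ is spanned by $bx$ or $ax$. It is also spanned by $e$, which contradicts Lemma 5.3. This proves (5.2).

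*Step 2: reversing arcs.* By (5.2), we have $pa(b)=P$ and $pa(t_i)=P\cup\{b,t_1,\dots,t_{i-1}\}$. Reverse the arcs $b\to t_1,\dots,b\to t_r$ in this order. Just before the $i$-th reversal, the parents of $b$ are $P\cup\{t_1,\dots,t_{i-1}\}$, so the arc being reversed is covered. We obtain an equivalent DAG in which $b$ is the sink of $H_e$. Hence $e$ is now aligned.

Let $f\ne e$ be an edge with $|H_f|\ge|H_e|$, and let $z$ be the sink of $H_f$ before the reversals. If $z\in D$, then (5.2) gives $f\subseteq H_e$, and Lemma 5.2 gives the contradiction $|H_f|<|H_e|$. So $z\notin D$. Its parents have not changed, and it is still the sink of $H_f$. Therefore $f$ is aligned after the reversals exactly when it was aligned before.

The operation thus reduces the number of non-aligned edges $f$ with $|H_f|=|H_e|$, and creates none with $|H_f|$ larger. After finitely many repetitions we reach an equivalent DAG $\mathcal G'$ in which every edge is aligned. From now on we work in $\mathcal G'$.

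*Step 3: the assignment is a PCBN.* Every arc $w\to v$ now satisfies $K_{wv}\subseteq pa(v)$. Let $v$ have at least one parent. By Lemma 5.3 and (5.1), we have $fa(v)=H_f$ for some edge $f$, and $u_{v|pa(v)}$ is computable. Lemma 3.3(ii) lists the parents of $v$ as $b_1,\dots,b_s$ with $K_{b_iv}=\{b_1,\dots,b_{i-1}\}$. This is the required parental order.

*Step 4: the DAG is restricted.* Active cycles are excluded by Theorem 3.5. Let $t$ be a child of a node $y$, and let $q\in pa(y)\cap pa(t)$. By Step 3, $fa(t)=H_f$ for some edge $f$. Since $\{q,y\}\subseteq fa(t)$, Lemma 5.2 gives $pa(y\downarrow q)=K_{qy}\subseteq fa(t)$. Every B-set of $y$ is therefore an initial segment of its parental order, and these sets form a chain. □

## 6 Non-local assignments

By Lemma 3.2, locality is forced if non-simplified copulas may be chosen freely. If only simplified copulas are used, it is a real restriction, and it cannot be omitted from Theorem 3.9(b).

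**Example 6.1.** Let nodes 1 and 3 have no parents, and let
$$pa(2)=\{1\},\quad pa(4)=\{1,2,3\},\quad pa(5)=\{1,3,4\},\quad pa(6)=\{2,3,4\}.$$
The arcs $1\to4$ and $2\to4$ form uncoupled v-structures with $3\to4$, so they are compelled. Hence $1,4,2$ is an interfering cycle with ears 5 and 6. Consider the assignment
$$c=\big(c_{34}\,c_{14|3}\,c_{24|3}\,c_{12|34}\big)\big(c_{35}\,c_{45|3}\,c_{15|34}\big)\big(c_{36}\,c_{46|3}\,c_{26|34}\big).$$
It is not local, because node 3 is adjacent to neither 1 nor 2. It is integration-free: R2 gives $u_{1|3}=u_1$ and $u_{2|3}=u_2$, and R3 gives the other conditional margins.

The first bracket is a vine decomposition on $\{1,2,3,4\}$ with $c_{13}=c_{23}=1$. The other two decompose the conditional densities of nodes 5 and 6 given their parents. So the assignment is exact.

Now insert arbitrary simplified copulas. The first bracket has the form $c_{34}(u_3,u_4)\,g(u_1,u_2,u_{4|3})$, where $g$ has no further dependence on $u_3$. Since $\partial u_{4|3}/\partial u_4=c_{34}$, its integral over $u_4$ is $\int_0^1g(u_1,u_2,w)\,dw$. Thus $(U_1,U_2)$ is independent of $U_3$. This is the only constraint on the first four nodes, so the full density is Markov with respect to the DAG.

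In this example the interfering parents 1 and 2 are adjacent. The next result shows that this is necessary.

**Theorem 6.2.** Suppose that a node $y$ has B-sets $B,B'$ with non-adjacent nodes $p\in B\setminus B'$ and $q\in B'\setminus B$. Then $\mathcal G$ has no exact integration-free assignment, local or not.

*Proof.* Suppose that it has one. By Lemma 3.4 and symmetry, we may assume that $p\in K_{qy}$. Let $t$ be a child of $y$ with B-set $B'$. Then $q\to t$, and $t$ is not adjacent to $p$.

Only sets containing $y$ block the trail $p\to y\to t$. Lemma 3.3(i) therefore gives $p\notin K_{yt}$ and $t\notin K_{py}$. By Lemma 3.4, one of three edges spans $\{q,y,t\}$.

- If it is $qy$, then $p,t\in K_{qy}$. Lemma 3.3(ii) gives $p\in K_{yt}$ or $t\in K_{py}$, a contradiction.
- If it is $yt$, then Lemma 3.3(ii) gives $p\in H_{qy}\subseteq K_{yt}+y$, again a contradiction.
- If it is $qt$, then Lemma 3.3(ii) gives $p\in H_{qy}\subseteq K_{qt}+q$. By Lemma 3.3(i), a set not containing $q$ d-separates $p$ from $t$. But such a set cannot block both $p\to y\to t$ and $p\to y\leftarrow q\to t$. □

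## 7 Conclusion and future work

For exact constructions that are free or local, active cycles and interfering cycles are the only obstructions to an integration-free density. When both are absent, Algorithm 1 finds an equivalent restricted DAG in polynomial time. The estimation and sampling methods of [6, 9] can then be applied to that DAG. Within these two classes, no other choice of pairs or conditioning sets reaches further models.

The classification of non-local assignments under the simplifying assumption remains open. Theorems 3.5 and 6.2 give obstructions that persist in that setting, while Example 6.1 shows that some interfering cycles can be overcome. It would be interesting to determine exactly which ones.
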